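# Causal Learnability up to Timing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent whose sensors report only after $t$ time-steps may be unable to learn what the world looks like at that moment. We ask whether it can learn what will have happened by *roughly* that moment. Its prediction must include every effect that occurs within $t$ steps, and no effect that needs more than $\tau$ steps. How small can $\tau$ be?

For monotone causal laws of any fixed order $k\ge 4$, the answer is quadratic in $t$. An agent that chooses its initial states can achieve $\tau=t^2$ in polynomial time. If one-way functions exist, it cannot achieve $\tau=t^{2-\delta}$ for any $\delta>0$, even though it may set every fluent and read every fluent. If pseudorandom functions of logarithmic depth exist, the two bounds are within a factor of $O(\log t)$. For an agent that senses passively, one-way functions rule out every $\tau$.

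## 1 Introduction

Causal knowledge is useful even when it is vague about time. Someone who knows that a leak will flood the cellar within hours, and reach the foundations only after years, can act sensibly without knowing the water level at any given minute.

The theory of causal learnability of Michael [2011] gives no credit for such knowledge. There, an agent sees an initial state and the state $t$ steps later, and must learn to produce the latter exactly. This is hard in general, since the unobserved steps can evaluate a circuit [Michael, 2007]. Such hardness leaves open whether the agent is wrong about what happens, or is merely off by a step about when.

We study a weaker goal, which to our knowledge has not been considered. For a *tolerance* $\tau\ge t$, a prediction must meet two requirements:

(R1) It includes every effect that materializes within $t$ steps.

(R2) It excludes every effect that does not materialize within $\tau$ steps.

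We work with monotone laws. Effects are then never undone, so each has a well-defined time of occurrence.

A short argument shows that an experimenting agent achieves tolerance $t^2$: it may mistake a chain of $t$ laws for a single law, and may do so at each of $t$ steps. One would expect better experiments to improve on this. Every delay is realized by a chain of fluents that the agent can set and read, so it should be able to start a chain midway and inspect the moments that its sensor skips. Our main result is that no efficient strategy improves the exponent. We build domains in which every such attempt is absorbed by the time the sensor reports.

## 2 Monotone Domains and their Sensing

We use the framework of Michael [2011], specialized to laws without negation.

Fix a set $\mathcal F$ of $n$ ***fluents***, and identify a ***state*** with the set $Z\subseteq\mathcal F$ of its true fluents. A ***monotone causal law*** has the form "$S$ causes $v$", with body $S\subseteq\mathcal F$ and $v\in\mathcal F$. A ***monotone domain of order*** $k$ is a set $c$ of such laws, each with $|S|\le k$. One time-step maps $Z$ to
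$$c(Z)=Z\cup\{v:\ \text{some law “}S\text{ causes }v\text{” of }c\text{ has }S\subseteq Z\}.$$
We write $c^T(Z)$ for the state at time $T$, and $c^\infty(Z)$ for the union of all these states. Note that $c^T(Z)$ is monotone in both $Z$ and $T$.

A sensor $\texttt{sense}(c,t\mid\texttt{fix})$ of ***delay*** $t\ge1$ returns a pair $\langle Z,c^t(Z)\rangle$. The state $Z$ agrees with the partial assignment $\texttt{fix}\in\{0,1,*\}^n$, and comes from an unknown distribution that depends only on $\texttt{fix}$. A ***passive*** agent always uses $\texttt{fix}=*^n$. An ***active*** agent chooses $\texttt{fix}$ freely, and can thus obtain $c^t(Z)$ for any $Z$ it likes.

## 3 Learning with Timing Guarantees

A ***tolerance*** is a function $\tau$ with $t\le\tau(t)\le\infty$. A state $Y$ is a ***timely prediction*** for $Z$ if
$$c^t(Z)\subseteq Y\subseteq c^{\tau(t)}(Z).$$

**Example 1 (Dominoes)** *Let $c$ comprise the laws "$\{D_i\}$ causes $D_{i+1}$", and let $t=10$ and $\tau(t)=100$. A timely prediction for $\{D_1\}$ contains $D_1,\dots,D_{11}$, and nothing beyond $D_{101}$.*

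**Definition 1 (Learning to Generate with a Tolerance)** *A class $\mathcal C$ of monotone domains is **learnable by strong generation with tolerance** $\tau$ if some algorithm does the following for every $c\in\mathcal C$, every delay $t$, every sensor, and every $\varepsilon\in(0,1]$. It runs in time polynomial in $n$, $|c|$ and $1/\varepsilon$. With probability $2/3$ it returns a circuit that maps a passively sensed state to a timely prediction with probability at least $1-\varepsilon$.*

*For **weak generation**, omit $\varepsilon$ and replace $1-\varepsilon$ by $1/p(n,|c|)$ for some fixed polynomial $p$.*

The case $\tau(t)=t$ is the generation task of Michael [2011] with unrestricted hypotheses. Our positive result does not need to know $t$. Our negative results hold even if $t$ is known.

## 4 Learnability when Sensing is Passive

### Cryptographic Tools

A ***pseudorandom family*** consists of efficiently sampled and efficiently computed functions $f:\{0,1\}^\lambda\to\{0,1\}$. No probabilistic polynomial-time algorithm with oracle access distinguishes a sampled $f$ from a uniformly random function with non-negligible advantage. Such families exist if one-way functions do [Goldreich *et al.*, 1986; Håstad *et al.*, 1999]. Under the decisional Diffie–Hellman assumption they exist with circuits of depth $O(\log\lambda)$ [Naor and Reingold, 2004].

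We represent $f$ by a circuit of arbitrary binary gates, with at most $\sigma$ wires and depth at most $d$, where $\sigma$ and $d$ depend only on $\lambda$. Adding $O(\log\lambda)$ to the depth, we ensure that every input has a path to the output.

The ***dual-rail laws*** of the circuit [Goldschlager, 1977] use two fluents $w^0,w^1$ for each wire $w$. A gate $w=u\circ v$ contributes the four laws "$\{u^a,v^b\}$ causes $w^{a\circ b}$". Let $o$ be the fluent $w^1$ of the output wire. Suppose that we start with at most one fluent of each input wire, and nothing else. Then $o$ is caused if and only if all input wires have values, and these form an $x$ with $f(x)=1$. In that case it is caused within $d$ steps.

Our domains also have ***input fluents*** $X_m^0,X_m^1$ for $1\le m\le\lambda$. For $x\in\{0,1\}^\lambda$, let $Z_x=\{X_m^{x_m}:1\le m\le\lambda\}$.

The next lemma adapts the standard use of pseudorandomness against learning [Valiant, 1984].

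**Lemma 1 (A Criterion for Non-Learnability)** *Fix a pseudorandom family, an order $k$, and a tolerance $\tau$. Suppose that for all large $\lambda$ one can efficiently specify a delay $t$ and a set of fluents containing the input fluents and a fluent $y$. Suppose that for each $f$ there is a random monotone domain $c$ over these fluents, of order $k$ and size polynomial in $\lambda$, such that:*

*(i) $y\in c^t(Z_x)$ whenever $f(x)=1$, and $y\notin c^{\tau(t)}(Z_x)$ whenever $f(x)=0$;*

*(ii) a fixed deterministic polynomial-time simulator with oracle $f$, on each state $Z$, outputs $c^t(Z)$ with probability at least $1-2^{-\lambda}$ over $c$.*

*Then monotone domains of order $k$ are not actively learnable by weak generation with tolerance $\tau$. If (ii) holds only for the states $Z_x$, the conclusion holds for passive learning.*

**Proof:** Let the target be the disjoint union of $\lambda$ independent copies of $c$, all for the same $f$. The sensor draws a uniform $x$ for each copy, forms the states $Z_x$, and overwrites them as $\texttt{fix}$ demands. By (i), a timely prediction for a passively sensed state reveals $f$ on its $\lambda$ inputs. A weak learner therefore yields all $\lambda$ values with inverse-polynomial probability.

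Now run the learner, up to its time bound, against the simulator. Its polynomially many initial states are then independent of the randomness of the domains. By (ii) and a union bound, all simulated answers are correct except with negligible probability, and when they are, the real and simulated interactions coincide.

We have obtained an efficient algorithm that queries $f$, then receives $\lambda$ uniform inputs, and predicts all their values with inverse-polynomial probability. For a uniformly random function, this probability is negligible, since the inputs are distinct and unqueried with overwhelming probability. This contradicts pseudorandomness. □

### No Tolerance Suffices

**Theorem 1 (Passive Non-Learnability with Any Tolerance)** *If one-way functions exist, then monotone domains of order $2$ are not passively learnable by weak generation, even with tolerance $\infty$.*

**Proof:** Let $t=2d+3$. Take two copies of the dual-rail laws, with outputs $o_1$ and $o_2=y$, and clock fluents $z_1,\dots,z_{t-1}$. Add the following laws.

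- $X_m^b$ causes value $b$ on the $m$-th input wire of the first copy, and $\{X_m^b,o_1\}$ causes it in the second copy.
- Every input fluent causes $z_1$, each $z_j$ with $j<t-1$ causes $z_{j+1}$, and $z_{t-1}$ causes every fluent of the first copy.
- $y$ causes every fluent.

If $f(x)=1$, then $y$ holds by time $2d+2$, and $c^t(Z_x)=\mathcal F$.

If $f(x)=0$, then $o_1$ first holds at time $t$. So $c^t(Z_x)$ consists of $Z_x$, the clock, and the whole first copy. The second copy later evaluates $f(x)$ correctly, and $y$ never holds.

Lemma 1 applies in its passive form. □

## 5 Learnability when Sensing is Active

An active agent defeats the preceding domain by feeding a sensed state back to the sensor, which exposes the second copy. In fact, it can always limit the damage done by a slow sensor.

### Quadratic Tolerance Suffices

**Theorem 2 (Active Learning with Quadratic Tolerance)** *For all constants $k,m\ge1$, monotone domains of order $k$ are actively learnable by strong generation with tolerance $t\lceil t/m\rceil$. For $k=1$, tolerance $t$ is achievable.*

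**Proof:** Sense $c^t(S)$ for every set $S$ of at most $k^m$ fluents. Let $H$ be the domain of all laws "$S$ causes $v$" with $v\in c^t(S)$. By monotonicity, $H(Z)\subseteq c^t(Z)$ for every $Z$.

By induction on $j$, each $v\in c^j(Z)$ lies in $c^j(S)$ for some $S\subseteq Z$ with $|S|\le k^j$. Hence $c^{\min(m,t)}(Z)\subseteq H(Z)$, and for $k=1$ we even have $H(Z)=c^t(Z)$. Iterating, every state satisfies
$$c^t(Z)\subseteq H^{\lceil t/m\rceil}(Z)\subseteq c^{t\lceil t/m\rceil}(Z).$$

To avoid using $t$, let $s(Z)\le\lceil t/m\rceil$ be the least $s\ge1$ with $c^t(Z)\subseteq H^s(Z)$. Return $H^s$, where $s$ is the largest value of $s(Z)$ among $\lceil2/\varepsilon\rceil$ passively sensed pairs. Requirement (R2) always holds. The probability that (R1) fails on more than an $\varepsilon$ fraction of states is at most $(1-\varepsilon)^{2/\varepsilon}<1/3$. □

### Nearly Quadratic Tolerance is Necessary

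**Theorem 3 (Active Non-Learnability below Quadratic Tolerance)** *Consider active learning of monotone domains of order $4$ by weak generation.*

*(a) If one-way functions exist, then tolerance $\lfloor t^{2-\delta}\rfloor$ is not achievable for any $\delta\in(0,1]$.*

*(b) If a pseudorandom family of logarithmic depth exists, then there is a constant $C$ such that no tolerance with $\tau(t)\le t^2/(C\log t)$ for all large $t$ is achievable.*

Thus, for every fixed order $k\ge4$, the least achievable exponent is exactly $2$. The next section proves the theorem.

## 6 Domains that Hide their Intermediate States

We first describe the idea informally. The domain evaluates $f(x)$ in each of $r$ consecutive stages, and then causes $y$. The value $1$ starts the next stage promptly. The value $0$ leaves the domain waiting for about $t$ steps, until a clock makes every fluent of the circuit true. This conceals the evaluation and also starts the next stage. So $y$ occurs either within $t$ steps or after $rt$ steps, and $r$ can be almost as large as $t$.

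In the slow case, an evaluation is exposed at nearly all times, except around multiples of $t$. The agent must therefore gain nothing by advancing the clocks. Three devices ensure this.

First, each evaluation is concealed by its own clock, and the clocks run side by side. Advancing one clock through part of a stage pushes all lower-numbered clocks to the end of that stage. An evaluation that is started early is then concealed early enough.

Second, clocks and circuits run on secret fluents hidden among many others. To interfere with them, the agent must set many fluents, which is detected by counting.

Third, the response to the count is gradual. A sharp alarm would leak, since the agent could approach its threshold and see whether the arrival of a secret sets it off. Our alarm also rises on its own, at least as fast as the secrets could raise it.

### Parameters and Sealed Bits

Given $\lambda,\sigma,d$ and the delay $t$, let $\gamma=\lambda^2+2$. Let $K$ be the least power of two with $K\ge2\gamma t^3(t^2+2\sigma)$, and set
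$$L=\log_2K^2,\qquad \Lambda=L+2,\qquad W=t-\Lambda-1,\qquad r=\left\lfloor\frac{t-2}{d+\Lambda+3}\right\rfloor .$$
We assume $r\ge1$, which implies $W\ge2$.

A ***sealed bit*** $A$ consists of $K$ ***registers***, one for each ***lane*** $\mu\in\{1,\dots,K\}$. A register consists of $K^2$ fluents, its ***cells***, indexed by pairs of lanes. In each register, one cell is chosen uniformly and independently to be its ***secret***. We write $A[\mu]$ for the secret of $A$ in lane $\mu$.

The secret in lane $\mu$ has the single ***sponsor*** $\mu$. Any other cell, with index $(\ell,\ell')$, has sponsors $\ell$ and $\ell'$. For a set $P$ of fluents and a set $Q$ of sealed bits, we use two abbreviations.

- "$P\cup Q$ ***sets*** $A$" stands for the laws "$P\cup\{A'[\mu]:A'\in Q\}$ causes $A[\mu]$", one for each lane $\mu$.
- "$P\cup Q$ ***opens*** $A$" stands for the laws "$P\cup\{A'[\ell]:A'\in Q,\ \ell\text{ a sponsor of }v\}$ causes $v$", one for each cell $v$ of $A$.

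Once $P$ and all secrets of $Q$ hold, setting makes the secrets of $A$ true, and opening makes all its cells true.

### The Domain

The ***stages*** are numbered $r,r-1,\dots,1$, and are traversed in that order. Stage $q$ has its own copy of each of the following:

- fluents $e_1,\dots,e_{q+1}$, its ***entries***;
- $q$ ***tracks*** (the clocks), track $i$ consisting of sealed bits $A_{i,1},\dots,A_{i,W}$;
- $2\sigma$ sealed ***circuit bits***, two for each wire, among them the output $o$;
- a ***ladder*** of $N=qW$ fluents, called ***rungs*** $1,\dots,N$;
- a ***counter*** for each register, defined in (L4).

We write $e'_1,\dots,e'_q$ for the entries of the next stage. For $q=1$, we let $e'_1=y$.

The ***rank*** $\rho(R)$ of a register $R$ is $(i-1)W+j$ if it belongs to $A_{i,j}$, and $N$ if it belongs to a circuit bit. The ***triggers*** of track $i$ are the following fluents of its stage: the entries $e_{i'}$ with $i'\ge i$, the cells of tracks $i'\ge i$, and the cells of circuit bits.

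Each stage has these laws.

**(L1)** Each trigger of track $i$ sets $A_{i,1}$. For $j\ge2$, $A_{i,j-1}$ sets $A_{i,j}$.

**(L2)** Each statement of (L1) is repeated with "opens" in place of "sets". If $i\ge2$, the ***guard*** $A_{i-1,W-1}$ is added to its body.

**(L3)** $\{e_{q+1},X_m^b\}$ sets the circuit bit for value $b$ on the $m$-th input wire. The dual-rail laws hold among circuit bits, with "sets" in place of "causes". The bit $o$ opens $o$. The bit $A_{q,W-1}$ opens every circuit bit.

**(L4)** The counter of $R$ is a complete binary tree of height $L$, with one leaf for each cell of $R$. A node $\nu$ above $s$ leaves has fluents $[\nu,1],\dots,[\nu,s]$. For distinct cells $u,v$ of $R$, the set $\{u,v\}$ causes the fluent of the leaf of $u$. If $\nu$ has children $\nu_0,\nu_1$, then $\{[\nu_0,g_0],[\nu_1,g_1]\}$ causes $[\nu,g]$ whenever $1\le g\le g_0+g_1$. Here $g_0$ or $g_1$ may be $0$, in which case that fluent is left out of the body.

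**(L5)** The root fluent $[\mathrm{root},g]$ of the counter of $R$ causes all rungs up to $\min\{\rho(R),\lceil g/\gamma\rceil\}$. Rung $g$ causes all rungs up to $\min\{g+1,N\}$, and causes $e'_i$ whenever $iW\le g$.

Two groups of laws complete the domain $c$.

**(L6)** Every input fluent causes the entry $e_{r+1}$ of stage $r$. Each set $\{X_m^0,X_m^1\}$ causes $y$.

**(L7)** $y$ causes every fluent.

The domain is monotone, has order $4$, and has size polynomial in $\lambda,\sigma,t$. Its set of fluents depends on neither $f$ nor the secrets.

The ***value*** of a counter node is the largest $g$ with $[\nu,g]$ true, and the ***height*** of a ladder is its largest true rung. Each is $0$ if there is none. If $R$ is full at time $T$, then its whole counter is true by time $T+L+1$. Since $K^2\ge\gamma t^2\ge\gamma N$, the height is then at least $\rho(R)$ by time $T+\Lambda$.

A state is ***conflicting*** if it contains some pair $X_m^0,X_m^1$. It is ***accepting*** if its input fluents form a $Z_x$ with $f(x)=1$. Otherwise it is ***rejecting***.

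**Lemma 2 (Fast Runs)** *If $Z$ is conflicting or accepting, then $c^t(Z)=\mathcal F$.*

**Proof:** A conflict causes $y$ at time $1$. Let $Z$ be accepting, and suppose that $e_{q+1}$ holds in stage $q$ at time $T$. Then $o$ is set by time $T+d+1$, and opened one step later. Rung $N$ holds by time $T+d+\Lambda+2$, and $e'_q$ by time $T+d+\Lambda+3$. Hence $y$ holds by time $1+r(d+\Lambda+3)\le t-1$. □

### Few Lanes Can Be Guessed

Fix an initial state $Z$. A register is ***dense*** if $Z$ contains at least $\gamma t^2$ of its cells. A lane is ***guessed*** if $Z$ contains the secret of some non-dense register of that lane, anywhere in the domain.

**Lemma 3 (Guessing)** *For each fixed $Z$, more than $\lambda$ lanes are guessed with probability at most $2^{-\lambda}$.*

**Proof:** There are at most $Kt(t^2+2\sigma)$ registers. Each non-dense one has its secret in $Z$ independently, with probability below $\gamma t^2/K^2$. These probabilities sum to at most $1/2$. A union bound over sets of $\lambda$ registers gives the claim. □

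For the next three lemmas, let $Z$ be rejecting, assume that at most $\lambda$ lanes are guessed, and consider the run from $Z$ *without the laws* (L7). The input fluents do not change in this run. Call a quantity ***public*** if, under these assumptions, it can be computed in polynomial time from $Z$ and $\lambda,\sigma,d,t$, without $f$ or the secrets.

### The Ladder Masks the Secrets

Fix a stage $q$. For $1\le i\le q$, let $\alpha_i$ be the first time that a trigger of track $i$ holds. Let $\alpha_{q+1}$ be the first time that $e_{q+1}$ holds. These times may be infinite, and
$$0\le\alpha_1\le\dots\le\alpha_{q+1}.$$
Put $\alpha_0=-\infty$. By (L1) and (L2), all secrets of $A_{i,j}$ hold by time $\alpha_i+j$, and all its cells hold by time
$$\omega_{i,j}=\max\{\alpha_i+j,\ \alpha_{i-1}+W\}.\tag{1}$$

A change in a register takes $\Lambda$ steps to reach the ladder. So, for $\theta\ge0$, let $u(\theta)$ be the height at time $\theta+\Lambda$, and let $h=u(0)$. Up to time $\Lambda$, the ladder is determined by $Z$, (L4) and (L5). Hence the heights up to that time, including $h$, are public. Moreover, $h\ge\rho(R)$ for every dense register $R$ of the stage.

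We predict later heights with the following terms:
$$\begin{aligned}
p_0(\theta)&=h+\theta, &&\text{active if } h>0;\\
p_i(\theta)&=(i-1)W+\theta-\alpha_i, &&\text{active if } \theta>\alpha_i \text{ and } \theta\ge\alpha_{i-1}+W\quad(1\le i\le q).
\end{aligned}$$
Let $B(\theta)$ be the largest active term, or $0$ if none is active.

**Lemma 4 (Height of the Ladder)** *For all $\theta\ge0$ and $1\le i\le q$, we have $u(\theta)\ge iW$ if and only if $B(\theta)\ge iW$. For $\theta\ge W$, we have $u(\theta)=\min\{N,B(\theta)\}$.*

**Proof:** *Step 1: $u\ge\min\{N,B\}$.* A positive height rises by at least one per step until it reaches $N$. This handles $p_0$. Let $p_i$ be active at $\theta$, with $i\ge1$. If $j=\theta-\alpha_i\le W$, then $\omega_{i,j}=\theta$, so $u(\theta)\ge(i-1)W+j=p_i(\theta)$. Otherwise, $\omega_{i,W}=\alpha_i+W$ gives $u(\alpha_i+W)\ge iW$, and the height rises from there.

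*Step 2: a relaxed bound.* Call every active term ***enabled***. For $i\ge2$, also call $p_i$ enabled at $\theta$ if
$$\theta>\alpha_i,\qquad\alpha_{i-1}=0,\qquad h>0,\qquad h+\theta\ge(i-1)W.\tag{2}$$
Let $B^+(\theta)$ be the largest enabled term, or $0$ if there is none.

If $p_i$ is enabled but not active, then $\theta<W$ and $p_i(\theta)<iW$, while $B(\theta)\ge p_0(\theta)\ge(i-1)W$. So $B^+$ reaches a multiple of $W$ exactly when $B$ does, and $B^+(\theta)=B(\theta)$ for $\theta\ge W$. It therefore suffices to prove $u\le B^+$. This is trivial if $h=N$. Assume $h<N$, so that no circuit register of the stage is dense.

For a register $R$, let $v_R(\theta)$ be the value of its root at time $\theta+L+1$, and put
$$\mathrm{out}_R(\theta)=\min\{\rho(R),\lceil v_R(\theta)/\gamma\rceil\}.$$
By (L5), $u(\theta+1)$ is at most the larger of $\max_R\mathrm{out}_R(\theta+1)$ and, if $u(\theta)>0$, $u(\theta)+1$. Enabled terms stay enabled and rise by one per step, and $u(0)=B^+(0)$. By induction, it remains to show
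$$\mathrm{out}_R(\theta)\le B^+(\theta)\quad\text{for all }R\text{ and }\theta.\tag{3}$$

*Step 3: unguessed lanes.* Suppose that lane $\ell$ is not guessed, and that $A_{i,j}[\ell]$ holds at time $T$. We claim that
$$T\ge\alpha_i+j,\qquad\text{or}\qquad\alpha_i=0,\ \ h>0,\ \ h+T\ge(i-1)W+j.\tag{4}$$
Every law that causes $A_{i,j}[\ell]$ has $A_{i,j-1}[\ell]$ in its body, or a trigger of track $i$ if $j=1$. Trace these causes backwards. If we reach a trigger, the first alternative holds. Otherwise we reach some $A_{i,j_0}[\ell]\in Z$, with $T\ge j-j_0$. Its register is dense, since $\ell$ is not guessed. Then $\alpha_i=0$ and $h\ge(i-1)W+j_0$, which gives the second alternative.

*Step 4: proof of (3).* Call a cell of $R$ ***new*** if it holds at time $\theta$ but is not in $Z$.

*(i) Every new non-secret cell has only guessed sponsors.* Then there are at most $\lambda^2+1$ new cells. The leaves that hold at time $\theta+1$ but not at time $1$ belong to new cells, with one possible exception if $Z$ contains exactly one cell of $R$. So there are at most $\gamma$ such leaves, and there are none if no cell is new.

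The value of an internal node at time $T+1$ is the larger of its initial value and the sum of its children's values at time $T$. By induction up the tree, $v_R(\theta)-v_R(0)$ is at most the number of those leaves.

If no cell is new, then $\mathrm{out}_R(\theta)=\mathrm{out}_R(0)\le h\le B^+(\theta)$. Otherwise $\mathrm{out}_R(\theta)\le h+1$. In that case $\theta>\alpha_1$, because every law that causes a cell has a trigger of track $1$ in its body. Now $h+1\le p_0(\theta)$ if $h>0$, and $h+1\le p_1(\theta)$ if $h=0$. The term used is active in both cases.

*(ii) Some new non-secret cell has an unguessed sponsor $\ell$, and $R$ belongs to $A_{i,j}$.* The cell was caused by (L2), through a body that holds at time $\theta-1$. If $j=1$, this body contains a trigger. If $j\ge2$, it contains $A_{i,j-1}[\ell]$, to which we apply (4). Either $p_0$ is active with $p_0(\theta)\ge\rho(R)$, and we are done, or $\theta\ge\alpha_i+j$.

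In the latter case $p_i(\theta)\ge\rho(R)$, and we check that $p_i$ is enabled. This is immediate for $i=1$. For $i\ge2$, the body contains $A_{i-1,W-1}[\ell]$. By (4), either $\theta\ge\alpha_{i-1}+W$ or (2) holds.

*(iii) Some new non-secret cell has an unguessed sponsor $\ell$, and $R$ belongs to a circuit bit.* Then $A_{q,W-1}[\ell]$ or $o[\ell]$ holds at time $\theta-1$. No circuit secret of this stage in lane $\ell$ lies in $Z$. So, while $A_{q,W-1}[\ell]$ is false, these secrets follow the dual-rail laws on a rejecting input, and $o[\ell]$ stays false.

Hence $A_{q,W-1}[\ell]$ holds at time $\theta-1$ in either case. By (4), one of $p_q$ and $p_0$ is active at $\theta$ and is at least $N$. □

### An Early Clock Has a Much Earlier Predecessor

**Lemma 5 (Starting Times)** *The times $\alpha_i$ of all stages, and the first time at which $y$ holds, are public. In every stage $q$, and for $2\le i\le q+1$,*
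$$\alpha_i<t\quad\text{implies}\quad\alpha_{i-1}+W\le t.\tag{5}$$

**Proof:** If a law causes a cell that is a trigger of track $i$, then its body contains a trigger of track $i$. So, for $i\le q$, either $Z$ contains such a trigger and $\alpha_i=0$, or $\alpha_i$ is the first time of an entry $e_{i'}$ with $i'\ge i$.

The entry times of stage $r$ are public, and lie in $\{0,1,\infty\}$. Suppose that those of stage $q$ are public. Then so are its times $\alpha_i$ and its function $B$. The fluent $e'_i$ is either in $Z$, or appears one step after the height first reaches $iW$. Heights up to time $\Lambda$ are public, and Lemma 4 decides the matter for later times. The first claim follows by induction over the stages.

Since $t-W=\Lambda+1$, the conclusion of (5) says that $\alpha_{i-1}\le\Lambda+1$. This is clear if $\alpha_i\le\Lambda+1$. Otherwise $q<r$, and some $e_{i'}$ with $i'\ge i$ is caused by the ladder of the preceding stage no later than time $t-1$. That ladder has height at least $iW$ at time $t-2=(W-1)+\Lambda$.

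By Lemma 4, the preceding stage has $B(W-1)\ge iW$. At $\theta=W-1$ only $p_0$ and $p_1$ can be active, and $p_1(\theta)<W$. Hence that stage has $h+W-1\ge iW$. Its height at time $\Lambda$ thus exceeds $(i-1)W$, so $e_{i-1}$ holds by time $\Lambda+1$. □

### Nothing is Exposed when the Sensor Reports

**Lemma 6 (The Sensed State)** *The state at time $t$ is public.*

**Proof:** The input fluents do not change. Lemma 5 covers the entries and $y$. By (L5), the true rungs of a ladder form an initial segment at every positive time. At time $t$ its length is $u(W+1)$, which is public by Lemmas 4 and 5.

It remains to treat a register $R$ and its counter. Let $\omega=\omega_{i,j}$, as in (1), if $R$ belongs to $A_{i,j}$. Let $\omega=\alpha_q+W$ if it belongs to a circuit bit. The time $\omega$ is public, and $R$ is full from time $\omega$ on. If $\omega\le W$, then $R$ and its whole counter are true by time $W+L+1<t$.

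Let $\omega>W$. We claim that *$R$ contains at most its secret before time $\omega$, and is empty at time $t$ if $\omega>t$.* This suffices. The register is then full or empty at time $t$, according to $\omega$. A single cell satisfies no body in (L4), so the evolution of the counter is determined by $Z$ and $\omega$.

*(i) $R$ belongs to $A_{i,j}$.* As $\omega>W$, we have $\alpha_i>0$. So $Z$ contains no cell of track $i$, and by induction on $j$, the bit $A_{i,j}$ is empty before time $\alpha_i+j$. This proves the claim if $\omega=\alpha_i+j$.

Otherwise $i\ge2$ and $\omega=\alpha_{i-1}+W$, so $\alpha_{i-1}>0$. By the same induction, the guard is empty before time $\omega-1$. Thus only (L1) affects $R$ before time $\omega$, and it causes only the secret. If $\omega>t$, then (5) gives $\alpha_i\ge t$, and $R$ is empty at time $t$.

*(ii) $R$ belongs to a circuit bit.* Now $\alpha_q>0$, so $Z$ contains no circuit cell of the stage and no cell of track $q$. The bit $A_{q,W-1}$ is empty before time $\omega-1$. So, before time $\omega$, every lane of the circuit follows the dual-rail laws on a rejecting input. The bit $o$ is not set, only secrets are caused, and none is caused before time $\alpha_{q+1}+1$. If $\omega>t$, then (5) gives $\alpha_{q+1}\ge t$, and $R$ is empty at time $t$. □

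### Completing the Argument

**Proof of Theorem 3:** We verify the conditions of Lemma 1 for any tolerance with $\tau(t)\le rt$.

For condition (ii), the simulator classifies $Z$ using at most one query to $f$. If $Z$ is conflicting or accepting, it returns $\mathcal F$, which is correct by Lemma 2.

If $Z$ is rejecting, it computes the public quantities of Lemmas 5 and 6. The runs with and without (L7) coincide up to and including the first time at which $y$ holds. So the simulator returns $\mathcal F$ if that time is less than $t$, and the state of Lemma 6 otherwise. By Lemma 3, it errs with probability at most $2^{-\lambda}$.

For condition (i), Lemma 2 handles $f(x)=1$. Let $f(x)=0$ and $Z=Z_x$. No lane is guessed, whatever the secrets, and $h=0$ in every stage. Suppose that all times $\alpha_1,\dots,\alpha_{q+1}$ of a stage equal $T$. Then $B(\theta)<W$ for $\theta<T+W$, and $B(T+W)=N$. By Lemma 4, all the fluents $e'_i$ first hold at time $T+W+\Lambda+1=T+t$. In stage $r$ we have $T=1$. Hence $y$ first holds at time $rt+1$, and $y\notin c^{rt}(Z_x)$.

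Finally, let $t=\lambda^b$ for a constant integer $b\ge1$. The domain has size polynomial in $\lambda$, and $\Lambda=O(\log t)$. Whenever $d=o(t)$,
$$rt=\Omega\!\left(\frac{t^2}{d+\log t}\right).$$
For part (a), we have $d\le\lambda^a$ for a constant $a$. Choosing $b>a/\delta$ gives $rt\ge t^{2-\delta}$ for all large $\lambda$. For part (b), we have $d=O(\log\lambda)$, and choose $b=1$. □

The horizon in (R1) need not be $t$. For a horizon $T$ with $d+\Lambda+5\le T\le t$, replace $t-2$ by $T-2$ in the definition of $r$. The same proof then rules out predictions between times $T$ and $rt=\Omega(Tt/(d+\log t))$. In the other direction, the hypothesis $H^T$ from Theorem 2 always lies between times $T$ and $Tt$. So a delay of $t$ blurs time by a *factor* of nearly $t$ at these shorter horizons too.

## 7 Conclusions

For monotone laws of fixed order $k\ge4$, an active agent with a sensor of delay $t$ can learn to separate what happens within $t$ steps from what takes more than $t^2$. Assuming one-way functions, the exponent cannot be lowered, and a passive agent cannot even separate what happens within $t$ steps from what never happens.

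The closest positive results concern the two ends of the time scale. Michael [2011], adapting Angluin [1988], actively learns monotone domains when $t=1$. The eventual state $c^\infty(Z)$ is a Horn closure, which can be obtained by repeatedly feeding a sensor its own output. Horn theories are learnable from queries [Angluin *et al.*, 1992], including closure and equivalence queries [Arias *et al.*, 2017]. Neither result bounds the timing error of a slow sensor in terms of its delay.

The closest negative result is that of Michael [2007], from which we take the idea of evaluating a circuit in the unobserved steps. Related hardness holds for learning iterated next-token predictors from their final outputs [Joshi *et al.*, 2025], and has recently been based on one-way functions [Magen *et al.*, 2026]. Narasimhan *et al.* [2015] study the learning of cascades with and without activation times. These hardness results concern the outcome at a prescribed moment. Theorem 3 withstands a nearly quadratic error in timing, against an agent that controls and observes the entire state.

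Such control is powerful in other settings: circuits of logarithmic depth become learnable once values can be injected on their wires [Angluin *et al.*, 2009]. Two of our defences have precedents. Circuits that erase their contents when tampered with appear in [Ishai *et al.*, 2006]. Hiding a random set behind a function of cardinality is a familiar device in oracle lower bounds [Svitkina and Fleischer, 2011]. Here the erasing is done by monotone laws that the agent can itself invoke, and it accelerates the process that it conceals. The ordered clocks and the self-advancing ladder address this difficulty.

Three questions remain open. We do not know the optimal exponent for orders $2$ and $3$. We do not know whether the logarithmic gap between Theorems 2 and 3(b) can be closed. And for laws of unbounded order, where Theorem 3 applies but Theorem 2 does not, we do not know whether any finite tolerance that depends only on $t$ is achievable.
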